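# The Minimax Regret of Bandit Max-Min Fair Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit max-min fair allocation, a learner assigns $m$ items to $n$ agents in each of $T$ rounds, observes values only for the assignments it makes, and is scored by the total utility of the poorest agent. Harada, Ito and Sumita (2025) placed the minimax regret between $\Omega(m\sqrt T/n)$ and $\tilde O(m\sqrt T)$. We show that neither bound is tight. For $m\ge2$ and $T\ge n\max\{1,\ln^4n\}$, the minimax regret is $\Theta(m\sqrt{T/n})$, with no logarithmic factor. For their surrogate regret, which scores items by their means, it is $\Theta(\sqrt{m(m+\ln n)T/n})$. One polynomial-time policy attains both rates. The proof adapts the loss-induced $\ell_1$ geometry of Aznag, Cummings and Elmachtoub (2026). They used this geometry for lower bounds in active mean estimation, and we use it to remove a union bound from an optimistic policy.

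**Keywords:** fair allocation, semi-bandit feedback, minimax regret, non-additive objectives.

## 1. Introduction

A provider who repeatedly divides resources among users often learns what a resource is worth to a user only by assigning it. If the aim is to serve the worst-off user, then the objective is a minimum of cumulative utilities, and it does not split into per-round rewards. We determine the cost of learning under this objective.

**Model.** We use the model of Harada et al. (2025). There are $n\ge2$ agents, $m\ge1$ items and a known horizon $T$. An instance $\mathbf D$ gives each agent $i$ and item $j$ an unknown distribution on $[0,1]$ with mean $\mu_{ij}$. In each round, a policy $\pi$ assigns every item to an agent and then observes the value of each item to its recipient. All values are independent.

Let $U_i$ be the total value that agent $i$ receives, and let $\bar U_i$ be the sum of the corresponding means. The benchmark is $V=TP$, where

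$$
P=\max\Big\{\min_i\sum_j\mu_{ij}x_{ij}\;:\;x\ge0,\ \ \sum_ix_{ij}\le1\ \ \forall j\Big\}\le\frac mn .
$$

The *regret* and the *surrogate regret* are

$$
\mathrm{Regret}(\pi,\mathbf D)=V-\mathbb E\min_iU_i,\qquad \mathrm{Regret}^\mu(\pi,\mathbf D)=V-\mathbb E\min_i\bar U_i .
$$

**Minimax values.** For $K\le T/n$, let $\mathcal H_K$ be the class of instances with $V\le mK$. The class $\mathcal H_{T/n}$ contains every instance. Define

$$
\mathcal V_K=\inf_\pi\sup_{\mathbf D\in\mathcal H_K}\mathrm{Regret}(\pi,\mathbf D),\qquad 
\mathcal V^\mu_K=\inf_\pi\sup_{\mathbf D\in\mathcal H_K}\mathrm{Regret}^\mu(\pi,\mathbf D).
$$

**Remark 1.1 (Choice of benchmark).** Assignment frequencies are feasible for the program defining $P$. Hence every policy, even one that knows $\mathbf D$, satisfies $\min_i\bar U_i\le V$ and $\mathbb E\min_iU_i\le\min_i\mathbb EU_i\le V$. Our upper bounds therefore hold against any informed policy. Section 2.2 transfers the lower bounds to the weaker benchmark of a fixed informed schedule.

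### 1.1 Our Contributions

1. *The order of both minimax regrets.* Theorem 2.1 determines $\mathcal V_K$ and $\mathcal V_K^\mu$ up to universal constants. For $m\ge n$, it improves both the known upper bound and the known lower bound by a factor of at least $\sqrt n$.

2. *Optimism without a union bound.* Our policy allows some confidence bounds to fail. Its linear program may compensate an underestimated agent with a share of all the items. The cost of this compensation adds across agents, so second moments suffice to control it.

3. *A separation between the two regrets.* A term in $\ln n$ is unavoidable for the surrogate regret and absent from the regret itself.

### 1.2 Related Work

The closest work is Harada et al. (2025), who introduced the problem. They proved an asymptotic regret bound of $O(m\sqrt T\ln T/n+m\sqrt{T\ln(mnT)})$. Their Theorem 4 gives a surrogate lower bound of $\Omega(m\sqrt T/n)$ for $m\ge n$. It gives the same bound for the regret if also $T\ge\max\{n,m^2\}$ and $m/n\ge\lceil2338\ln T\rceil$. The offline problem is the Santa Claus problem (Bansal and Sviridenko 2006). Kawase and Sumita (2022) study an online version in which values are seen before assignment. Yamada et al. (2024) study bandit feedback for Nash welfare.

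Our starting point is Aznag et al. (2026), who prove lower bounds for minimizing $\max_k\sigma_k^2/n_k$ over sample counts $n_k$. With one item, the reciprocal of our surrogate objective has this form, with $1/\mu_{k1}$ in place of $\sigma_k^2$. They show that the cost of serving two target allocations at once is half their $\ell_1$ distance. They also generate hard instances from balanced sign vectors on a level set of the benchmark. We borrow both ideas, but not their random rotation.

The other ingredients are standard. Optimistic linear programs with variance-sensitive confidence bounds come from bandits with knapsacks (Agrawal and Devanur 2014, Badanidiyuru et al. 2018, Sankararaman and Slivkins 2018), where union bounds leave logarithmic factors. Our index and its peeling analysis follow MOSS (Audibert and Bubeck 2009) and kl-UCB++ (Ménard and Garivier 2017). The warm-up is a stopping rule in the style of Dagum et al. (2000). One of the lower bounds uses Assouad's method (Yu 1997).

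### 1.3 Paper Structure and Notation

Section 2 states the results, Section 3 gives the policy, and Section 4 explains the argument. Appendix A derives the main theorem from a sequence of lemmas, which Appendix B proves.

The letters $c,C$ denote positive universal constants that may change between occurrences. We write $y_+=\max\{y,0\}$ and $\ln_+y=(\ln y)_+$. The *bundle* is the set of all $m$ items. Its mean value to agent $i$ is $M_i=\sum_j\mu_{ij}\ge P$.

## 2. The Bundle Program and Main Theorem

**Definition 2.1 (Bundle program).** For item values $u\in[0,1]^{n\times m}$ and bundle values $\beta\in(0,\infty)^n$, let

$$
P(u,\beta)=\max\Big\{\min_i\Big(\sum_ju_{ij}x_{ij}+\beta_ib_i\Big):\ x,b\ge0,\ \ \sum_i(x_{ij}+b_i)\le1\ \ \forall j\Big\}.
$$

The variable $b_i$ gives agent $i$ the same share of every item.

When $P>0$, fix an optimal solution $x^\star$ of the program defining $P$. After scaling down its rows, we may assume that $\sum_j\mu_{ij}x^\star_{ij}=P$ for every $i$. Put $w_i=\sum_jx^\star_{ij}$, so that $\sum_iw_i\le m$.

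**Lemma 2.1 (Cost of shortfalls).** *Suppose $P>0$.*

*(a) We have $\sum_iP/M_i\le m$.*

*(b) If $\delta_i\ge0$ and $\sum_ju_{ij}x^\star_{ij}\ge P-\delta_i$ for every $i$, then*

$$
P-P(u,\beta)\ \le\ \inf_{h>0}\Big\{h+P\sum_i\frac{(\delta_i-h)_+}{\beta_i}\Big\}\ \le\ \Big(P\sum_i\frac{\delta_i^2}{\beta_i}\Big)^{1/2}.
$$

### 2.1 Main Result

**Theorem 2.1 (Minimax regret).** *Suppose that*

$$
\max\{1,\ln^4(T/K)\}\le K\le T/n. \tag{2.1}
$$

*Then*

$$
c\,m\sqrt K\le\mathcal V_K\le C\,m\sqrt K\qquad(m\ge2),
$$

$$
c\sqrt{mK(m+\ln n)}\le\mathcal V^\mu_K\le C\sqrt{mK(m+\ln n)}\qquad(m\ge1).
$$

*The policy of Section 3 satisfies both upper bounds for every $m\ge1$.*

Taking $K=T/n$ gives the rates over all instances.

**Corollary 2.1 (Worst case).** *If $m\ge2$ and $T\ge n\max\{1,\ln^4n\}$, the minimax regret is $\Theta(m\sqrt{T/n})$ and the minimax surrogate regret is $\Theta(\sqrt{m(m+\ln n)T/n})$.*

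The policy can also learn the level $K$.

**Corollary 2.2 (Unknown level).** *There is a policy, depending only on $n,m,T$, that satisfies*

$$
\mathrm{Regret}\le C\sqrt{mV},\qquad \mathrm{Regret}^\mu\le C\sqrt{(m+\ln n)V}
$$

*on every instance with $V\ge2m\ln^4(3mT)$.*

### 2.2 Discussions

**Fixed schedules as benchmarks.** Assigning item $j$ to agent $i$ at least $\lfloor Tx^\star_{ij}\rfloor$ times gives $\min_i\bar U_i\ge V-m$. The surrogate lower bound therefore holds against the best fixed schedule once $K$ exceeds a universal constant. Lemma A.4 gives the same conclusion for the regret whenever $m\ge10^4$. The hypotheses of the regret lower bound of Harada et al. imply this condition.

**One item.** The restriction $m\ge2$ is necessary. Suppose $m=1$ and $V>0$, and always give the item to a currently poorest agent. Then $U_i\le\min_lU_l+1$ for every $i$. Since $\sum_i\mathbb EU_i/\mu_{i1}=T$ and $V=T/\sum_i\mu_{i1}^{-1}$, the regret is at most $1$.

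## 3. An Optimal Policy

The policy takes $K$ as input and stops after $T$ rounds. It uses the threshold $\Gamma=3C_0m\sqrt K$, where $C_0$ is the constant of Lemma A.3.

**Warm-up.** For $i=1,\dots,n$, give the bundle to agent $i$ until her total value $Y_i$ is at least $\sqrt K$. If this takes $\tau_i$ rounds, set

$$
\beta_i=\frac{Y_i}{4\tau_i},\qquad \kappa_i=\frac{mK}{\beta_i}.
$$

**Index.** Some later assignments are marked as *recorded*. Suppose the pair $(i,j)$ has $N$ recorded values, with sum $S_N$. Its index is $u_{ij}(0)=1$ if $N=0$, and otherwise

$$
u_{ij}(N)=\min\Big\{1,\ \frac{(\sqrt{S_N}+\sqrt{L_N})^2}{N}\Big\},\qquad L_N=8\ln_+\frac{\kappa_i}{N}.
$$

**Allocation rule.** The policy keeps a promised utility $Q$, which starts at $0$. Each round after the warm-up is of one of two kinds.

- *Repair round.* If some agent's utility so far is below $Q-\Gamma$, give the bundle to one such agent.
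- *Planning round.* Otherwise, compute an optimal $(x,b)$ for $P(u,\beta)$ at the current indices. Independently for each item $j$, make a recorded assignment to agent $i$ with probability $x_{ij}$, and an unrecorded one with probability $b_i$. With the remaining probability, give the item to agent 1, unrecorded. Then add $\min\{P(u,\beta),mK/T\}$ to $Q$.

We always have $Q\le mK$. Each round requires at most one linear program.

## 4. Proof Outline

**Overview.** The usual analysis of an optimistic policy asks that all $nm$ indices stay above their means, which costs a logarithmic factor. MOSS avoids this cost in ordinary bandits because only the best arm needs to be optimistic. Under a max-min objective, one underestimated agent can lower the value of the entire program.

**(i) The geometry.** Aznag et al. obtain their $\ell_1$ identity by raising each deficient coordinate of an allocation and renormalizing. The total cost is the sum of the deficiencies. The bundle acts as a single item, so the same operation is available here. Lemma 2.1 accepts shortfalls up to a common level $h$ and covers the excess at an $\ell_1$ cost.

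Under our index, $\mathbb E\delta_i^2$ is at most of order $Pw_i/\kappa_i$. The choice $\kappa_i=mK/\beta_i$ then cancels the weight $1/\beta_i$ in Lemma 2.1. In other words, an agent who is expensive to compensate receives wider confidence bounds.

**(ii) The hard instances.** The first family places all the uncertainty on one agent whose values are rare events. She needs half of the items, yet each observation reveals little about which half. The second family perturbs the target shares of all agents by a balanced sign vector. The $\ell_1$ budget lets a policy hedge on only a small fraction of the signs, so it must identify all the others. This produces the term in $\ln n$.

**Assembling the upper bound.** Lemma 2.1 shows that $Q$ ends near $V$. Each agent's shortfall from $Q$ is of order $m\sqrt K$, with an exponential tail. For the surrogate regret we take a maximum over agents. Realized shortfalls can be observed, so repair rounds replace that maximum by another $\ell_1$ cost.

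## 5. Conclusions

We have determined both minimax regrets up to universal constants for $T\ge n\max\{1,\ln^4n\}$. The window $n<T<n\ln^4n$ remains open. There, for $m\ge2$, Lemma A.4 and the trivial bound $mT/n$ determine the regret only within a factor $O(\ln^2n)$. Our upper bounds also use independence across items within a round, and we do not know the rates without it.

## References

Agrawal S, Devanur NR (2014) Bandits with concave rewards and convex knapsacks. *EC*.

Audibert J-Y, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *COLT*.

Aznag A, Cummings R, Elmachtoub AN (2026) A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690.

Badanidiyuru A, Kleinberg R, Slivkins A (2018) Bandits with knapsacks. *J. ACM* 65(3).

Bansal N, Sviridenko M (2006) The Santa Claus problem. *STOC*.

Dagum P, Karp R, Luby M, Ross S (2000) An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.* 29(5).

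Harada T, Ito S, Sumita H (2025) Bandit max-min fair allocation. arXiv:2505.05169.

Kawase Y, Sumita H (2022) Online max-min fair allocation. *SAGT*.

Ménard P, Garivier A (2017) A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*.

Sankararaman KA, Slivkins A (2018) Combinatorial semi-bandits with knapsacks. *AISTATS*.

Yamada H, Komiyama J, Abe K, Iwasaki A (2024) Learning fair division from bandit feedback. *AISTATS*. arXiv:2311.09068.

Yu B (1997) Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer.

## Appendix A. Proof Overview of Theorem 2.1

### A.1 Preliminaries

Condition (2.1) implies

$$
\ln n\le K^{1/4},\qquad \ln T\le K^{1/4}+\ln K\le3K^{1/4}.
$$

Both regrets are at most $V$. For the upper bounds we may therefore assume $4m\sqrt K<V\le mK$, and Lemmas A.1–A.3 make this assumption.

We draw all values in advance as independent infinite streams. Each agent has one stream of bundle values for the warm-up, and each pair $(i,j)$ has one stream of recorded values. All other values come from separate streams.

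We use one concentration tool. Let $Y_t$ start at $0$, and suppose that each increment is, given the past, a sum of independent $[0,1]$ variables. Let $\bar Y_t$ be the sum of the conditional means of the increments. Then $\exp(\theta Y_t-(e^\theta-1)\bar Y_t)$ is a supermartingale for every real $\theta$. Apply Ville's inequality with $\theta=-s$ and with $\theta=s/(1+s)$. For $s>0$ and $z\ge0$, each of the bounds

$$
Y_t\ge(1-s/2)\bar Y_t-z/s,\qquad Y_t\le(1+s/2)\bar Y_t+z+z/s \tag{A.1}
$$

then holds for all $t$ with probability at least $1-e^{-z}$.

Now let $S_N$ be the partial sums of i.i.d. $[0,1]$ variables with mean $\mu$, and let $R>0$. Optimizing $s$ shows that each of

$$
\max_{N\le R}(\mu N-S_N)\le\sqrt{2\mu Rz},\qquad \max_{N\le R}(S_N-\mu N)\le\sqrt{2\mu Rz}+z \tag{A.2}
$$

holds with probability at least $1-e^{-z}$.

### A.2 The warm-up and the index

**Lemma A.1 (Warm-up).** *There is an event $\mathcal G$, determined by the warm-up streams, with $\Pr(\mathcal G^c)\le C/\sqrt K$. On $\mathcal G$,*

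$$
M_i/12\le\beta_i\le M_i\quad\text{and}\quad\kappa_i\le3T^2\quad\text{for all } i,
$$

*and the length $T_0$ of the warm-up satisfies $PT_0\le4m\sqrt K$. In particular, $T_0<T$.*

In the rest of the upper bound, we condition on warm-up streams that lie in $\mathcal G$.

**Lemma A.2 (Index).** *Fix a pair $(i,j)$, and write $\mu=\mu_{ij}$, $\kappa=\kappa_i$ and $u=u_{ij}$.*

*(a) The underestimate $d_{ij}=\sup_N(\mu-u(N))_+$ satisfies $\mathbb Ed_{ij}^2\le96\mu/\kappa$.*

*(b) There is a function $Z=Z_{ij}\ge0$ of the recorded stream, with $\Pr(Z>z)\le4e^{-z}$, such that for every integer $R\le T$,*

$$
\sum_{N=0}^{R-1}(u(N)-\mu)\le C\Big(\sqrt{\mu\kappa}+\sqrt K+\frac{\mu R}{\sqrt K}+\sqrt{\mu RZ}+ZK^{1/4}\Big).
$$

### A.3 The shortfall of one agent

Consider the items that agent $i$ receives in planning rounds up to time $t$. Let $A_i(t)$ be the sum of their means, and let $B_i(t)$ be the sum of their values. Define

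$$
G_i=\max_{t\le T}\big(Q(t)-\min\{A_i(t),B_i(t)\}\big).
$$

**Lemma A.3 (Shortfall).** *There is a universal constant $C_0$ such that, for any threshold $\Gamma$ and all $z\ge0$,*

$$
\Pr\Big(G_i>C_0\big(\sqrt{mK(m+z)}+zK^{1/4}\big)\Big)\le3e^{-z}.
$$

### A.4 Hard instances

**Lemma A.4 (One uncertain agent).** *Let $m\ge2$ and $1\le K\le T/n$. There is a finite family in $\mathcal H_K$ on which every policy has average regret and average surrogate regret at least $m\sqrt K/144$. On each instance of the family, some fixed schedule achieves $\mathbb E\min_iU_i\ge V-1-\sqrt{mK}/2$.*

**Lemma A.5 (Uncertain shares).** *Under (2.1), $\mathcal V_K^\mu\ge c\sqrt{mK\ln n}$.*

### A.5 Putting everything together: Proof of Theorem 2.1

The lower bounds follow from Lemmas A.4 and A.5. When $m=1$, Lemma A.5 suffices because $\ln n\ge\ln2$. We turn to the upper bounds.

**Step 1: the value of the program.** Put

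$$
\delta_i=\sum_jx^\star_{ij}d_{ij},\qquad \Delta=\Big(P\sum_i\frac{\delta_i^2}{\beta_i}\Big)^{1/2}.
$$

By Lemma 2.1(b), $P(u,\beta)\ge P-\Delta$ in every planning round. Cauchy–Schwarz and Lemma A.2(a) give

$$
\mathbb E\delta_i^2\le w_i\sum_jx^\star_{ij}\,\mathbb Ed_{ij}^2\le\frac{96\,w_iP}{\kappa_i}.
$$

Since $\kappa_i\beta_i=mK$ and $\sum_iw_i\le m$, we obtain $\mathbb E\Delta^2\le96P^2/K$. Hence

$$
T\,\mathbb E\Delta\le10V/\sqrt K\le10m\sqrt K.
$$

**Step 2: the number of repair rounds.** Lemma A.3 implies $\Pr(G_i>C_0\sqrt K(m+2z))\le3e^{-z}$. Taking $z=m+y$ with $y\ge0$ gives

$$
\Pr(G_i>\Gamma)\le3e^{-m},\qquad \mathbb E(G_i-\Gamma)_+\le6C_0\sqrt K\,e^{-m}.
$$

Let $J_i$ be the number of repair rounds given to agent $i$. Just before the last of them, her value from earlier repair rounds is less than $Q-\Gamma-B_i\le G_i-\Gamma$. The last one adds at most $m$. Each repair round has conditional mean value $M_i$, so

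$$
M_i\,\mathbb EJ_i\le\mathbb E(G_i-\Gamma)_++m\Pr(G_i>\Gamma)\le(6C_0\sqrt K+3m)e^{-m}.
$$

Let $J=\sum_iJ_i$. By Lemma 2.1(a),

$$
P\,\mathbb EJ\le m(6C_0\sqrt K+3m)e^{-m}\le C\sqrt K.
$$

**Step 3: the promised utility.** There are $T-T_0-J$ planning rounds. Since $P\le mK/T$, each adds at least $P-\Delta$ to $Q$. Therefore

$$
\mathbb EQ(T)\ge V-PT_0-P\,\mathbb EJ-T\,\mathbb E\Delta\ge V-Cm\sqrt K.
$$

**Step 4: the two regrets.** Just before the last planning round, every agent has utility at least $Q-\Gamma$. That round adds at most $m$ to $Q$. Thus $\min_iU_i\ge Q(T)-\Gamma-m$, which also holds if there is no planning round. This gives conditional regret at most $Cm\sqrt K$.

For the surrogate, $\min_i\bar U_i\ge Q(T)-\max_iG_i$. Apply Lemma A.3 with $z=\ln(3n)+y$, take a union bound over agents, and integrate over $y\ge0$. Since $K^{1/4}\ln n\le\sqrt K$, this yields

$$
\mathbb E\max_iG_i\le C\sqrt{mK(m+\ln n)}.
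$$

Finally, the event $\mathcal G^c$ adds at most $V\Pr(\mathcal G^c)\le Cm\sqrt K$ to either regret. ∎

## Appendix B. Proof of Technical Lemmas

### Proof of Lemma 2.1

(a) We have $P=\sum_j\mu_{ij}x^\star_{ij}\le M_iw_i$. Divide by $M_i$ and sum over $i$.

(b) Fix $h>0$, and put $b_i=(\delta_i-h)_+/\beta_i$. The pair $(x^\star,b)/(1+\|b\|_1)$ is feasible for the bundle program. Its value is at least

$$
\frac{(P-h)_+}{1+\|b\|_1}\ge P-h-P\|b\|_1.
$$

This proves the first inequality. For the second, use $(\delta_i-h)_+\le\delta_i^2/(4h)$ and minimize over $h$. ∎

### Proof of Lemma A.1

Let $Y_i(N)$ be the sum of the first $N$ bundle values in the warm-up stream of agent $i$. Let $\mathcal G$ be the event that, for all $i$ and $N$,

$$
\tfrac12M_iN-\tfrac12\sqrt K\le Y_i(N)\le2M_iN+\tfrac12\sqrt K.
$$

Use (A.1) with $s=1$ for the lower bound and $s=2$ for the upper bound. This gives

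$$
\Pr(\mathcal G^c)\le2ne^{-\sqrt K/3}\le2\exp\big(K^{1/4}-\sqrt K/3\big)\le C/\sqrt K.
$$

Assume $\mathcal G$. Since $Y_i=Y_i(\tau_i)\ge\sqrt K$, we have $Y_i/(4\tau_i)\le M_i\le3Y_i/\tau_i$. This is the claim on $\beta_i$. It follows that

$$
\kappa_i\le12mK/P=12mKT/V\le3T\sqrt K\le3T^2.
$$

Since $Y_i(\tau_i-1)<\sqrt K$, we also have $\tau_i\le1+3\sqrt K/M_i$. Lemma 2.1(a) now gives $PT_0\le nP+3m\sqrt K\le4m\sqrt K$. ∎

### Proof of Lemma A.2

(a) We may assume $\mu>0$. Let

$$
X=\sup_{N\ge1}\Big(\sqrt\mu-\sqrt{S_N/N}-\sqrt{L_N/N}\Big)_+.
$$

If $u(N)<\mu$, then the cap at $1$ is inactive and $\mu-u(N)\le2\sqrt\mu\,(\sqrt\mu-\sqrt{u(N)})$. Hence $d_{ij}\le2\sqrt\mu\,X$.

Suppose $X>y\ge0$. Then, for some $R=2^r\kappa$ with $r\in\mathbb Z$ and some $N\in[R/2,R]$,

$$
\mu N-S_N>\sqrt{\mu N}\big(\sqrt{L_N}+y\sqrt N\big)\ge\sqrt{2\mu R\,\big(L_R/4+y^2R/8\big)}.
$$

Since $e^{-L_R/4}=\min\{1,4^r\}$, inequality (A.2) gives

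$$
\Pr(X>y)\le\sum_{r\in\mathbb Z}\min\{1,4^r\}\exp(-y^22^r\kappa/8).
$$

Multiplying by $2y$ and integrating, we get $\mathbb EX^2\le(8/\kappa)\sum_r2^{-|r|}=24/\kappa$. This proves (a).

(b) Let $N_0=\min\{T,K/\mu\}\in[1,T]$, and define

$$
Z=\sup_{N\ge1}\Big(\big(\sqrt{S_N}-\sqrt{\mu N}\big)_+^2-|\ln(N/N_0)|\Big)_+.
$$

Suppose $Z>z\ge0$. Then, for some $R=2^rN_0$ and some $N\in[R/2,R]$, we have $\sqrt{S_N}>\sqrt{\mu N}+\sqrt y$, where $y=z+\min\{|r|,|r-1|\}\ln2$. Squaring gives $S_N-\mu N>\sqrt{2\mu Ry}+y$. Summing (A.2) over $r\in\mathbb Z$ shows that $\Pr(Z>z)\le4e^{-z}$.

For $1\le N\le T$, put $\Lambda_N=Z+|\ln(N/N_0)|+L_N$. Then $\sqrt{u(N)}\le\sqrt\mu+\sqrt{2\Lambda_N/N}$, and so

$$
u(N)-\mu\le2\sqrt{2\mu\Lambda_N/N}+2\Lambda_N/N.
$$

Since $\kappa\le3T^2$ and $\ln T\le3K^{1/4}$, we have $\Lambda_N\le Z+CK^{1/4}$. The second terms therefore sum to at most $C(ZK^{1/4}+\sqrt K)$.

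For the first terms, split the square root along the three parts of $\Lambda_N$, and use

$$
\sum_{N\ge1}\sqrt{\frac{\ln_+(y/N)}{N}}\le\int_0^y\sqrt{\frac{\ln(y/s)}{s}}\,ds=\sqrt{2\pi y}.
$$

Up to universal constants, the contributions are as follows.

- The part $Z$ contributes $\sqrt{\mu RZ}$.
- The part $L_N$ contributes $\sqrt{\mu\kappa}$.
- For $N\le N_0$, the logarithm contributes $\sqrt{\mu N_0}\le\sqrt K$ in total.
- If $N_0<N\le T$, then $N_0=K/\mu$. Each such $N$ contributes $\sqrt{\mu\ln(N/N_0)/N}\le\sqrt{\mu/N_0}=\mu/\sqrt K$.

The term with $N=0$ is at most $1\le\sqrt K$. ∎

### Proof of Lemma A.3

Put $s=\sqrt{(m+z)/(mK)}\ge K^{-1/2}$ and

$$
W=\sqrt{mK(m+z)}=smK=(m+z)/s.
$$

If $s>1$, then $G_i\le mK\le W$. Assume from now on that $s\le1$.

Define $F_i(t)$ in the same way as $A_i(t)$, but count each recorded item at its index at the time of assignment. In a planning round, the increment of $F_i$ is conditionally a sum of independent $[0,1]$ variables. Since $M_i\ge\beta_i$, its conditional mean is at least

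$$
\sum_ju_{ij}x_{ij}+M_ib_i\ge P(u,\beta),
$$

which is at least the increment of $Q$. Given the assignment, the increment of $B_i$ has mean equal to the increment of $A_i$. By (A.1), with probability at least $1-2e^{-z}$, the following hold at all times:

$$
F_i\ge Q-2W,\qquad B_i\ge(1-s/2)A_i-W. \tag{B.1}
$$

The variables $Z_{ij}$ are independent, and their tail bound gives $\mathbb Ee^{Z_{ij}/2}\le4$. By Markov's inequality, $Z_i:=\sum_jZ_{ij}\le3(m+z)$ with probability at least $1-e^{-z}$. Assume this bound and (B.1).

Fix a time, and let $R_{ij}$ be the recorded counts at that time. We have $\sum_j\mu_{ij}R_{ij}\le A_i$. By Cauchy–Schwarz and Lemma A.1,

$$
\sum_j\sqrt{\mu_{ij}\kappa_i}\le\sqrt{mM_i\kappa_i}\le m\sqrt{12K},\qquad 
\sum_j\sqrt{\mu_{ij}R_{ij}Z_{ij}}\le\sqrt{A_iZ_i}.
$$

Summing Lemma A.2(b) over $j$ gives

$$
F_i-A_i\le C\big(m\sqrt K+A_i/\sqrt K+\sqrt{A_iZ_i}+Z_iK^{1/4}\big).
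$$

If $A_i\le Q$, then $A_i\le mK$, and the right side is at most $C(W+zK^{1/4})$. Together with (B.1), this shows that in every case

$$
\min\{A_i,Q\}\ge Q-C(W+zK^{1/4}).
$$

Finally, (B.1) and $sQ\le W$ give $B_i\ge\min\{A_i,Q\}-2W$. No step used the value of $\Gamma$. ∎

### Proof of Lemma A.4

**Step 1: the family.** Let $k=\lfloor m/2\rfloor$, $a=K/(2T)\le1/(2n)$ and $\gamma=1/(4\sqrt K)$. Group $2k$ items into pairs. Any remaining item is worthless to everyone.

A uniform vector $\sigma\in\{\pm1\}^k$ marks one item of each pair as good and the other as bad. Agent 1 has Bernoulli values, with mean $a$ on good items and mean $a(1-\gamma)$ on bad items. Every other agent has the deterministic value $(n-1)a$ for each paired item.

Let $N^+$ and $N^-$ count the good and bad items assigned to agent 1. Then

$$
\mathbb EU_1=a\,\mathbb EN^++a(1-\gamma)\,\mathbb EN^-,\qquad 
\frac1{n-1}\sum_{i\ge2}U_i=a(2kT-N^+-N^-).
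$$

Averaging these two identities gives

$$
\mathbb E\min_iU_i\le akT-\frac{a\gamma}2\,\mathbb EN^-. \tag{B.2}
$$

The same calculation applies to $\bar U$ and to fractional allocations. Giving agent 1 the good items and dividing the bad ones equally among the others attains $akT$. Hence $V=akT=kK/2\le mK/4$.

In the integral version of this schedule, the other agents receive at least $V-1$. The utility $U_1$ has mean $V$ and variance at most $V$. The schedule therefore achieves at least $V-1-\sqrt V$, which proves the last claim of the lemma.

**Step 2: indistinguishability.** Flipping one coordinate of $\sigma$ changes the law of at most $2T$ observations. Bernoulli laws with means $p,q$ have KL divergence at most $(p-q)^2/(q(1-q))$, which here is at most $2a\gamma^2$. By the chain rule, the two transcripts have divergence at most $4Ta\gamma^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

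For the flipped pair, let $f\in[-T,T]$ be agent 1's count of the first item minus her count of the second. Averaged over the two instances, the pair contributes $(\mathbb E_+f-\mathbb E_-f)/2\le T/4$ to $\mathbb E(N^+-N^-)$. Averaging over $\sigma$ gives

$$
\mathbb EN^+\le\mathbb EN^-+kT/4.
$$

**Step 3: the regret.** Let $\mathcal R$ be either regret, averaged over $\sigma$. By (B.2), $a\,\mathbb EN^-\le2\mathcal R/\gamma$. Considering agent 1 alone,

$$
\mathcal R\ge V-a\,\mathbb E(N^++N^-)\ge\frac{3V}4-\frac{4\mathcal R}\gamma.
$$

Since $\gamma\le1/4$ and $k\ge m/3$, we conclude that $\mathcal R\ge V\gamma/6=k\sqrt K/48\ge m\sqrt K/144$. ∎

### Proof of Lemma A.5

**Step 1: instances indexed by target shares.** Let $k=\lfloor n/2\rfloor$, $a=nK/(4T)\le1/4$ and $0<\gamma\le1/2$. For a uniform $\sigma\in\{\pm1\}^k$, define

$$
\lambda_{2r-1}=\frac{1+\gamma\sigma_r}n,\qquad\lambda_{2r}=\frac{1-\gamma\sigma_r}n\qquad(1\le r\le k).
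$$

If $n$ is odd, set $\lambda_n=1/n$. Every value of agent $i$ is Bernoulli with mean $a/(n\lambda_i)\le1/2$.

Let $\bar\lambda_i$ be the fraction of the $mT$ assignments that go to agent $i$. Then $\bar U_i=(mK/4)\,\bar\lambda_i/\lambda_i$. In particular, $V=mK/4$ for every $\sigma$.

Say that the policy *succeeds* if

$$
\zeta_i:=\bar\lambda_i-\lambda_i+\frac{\gamma}{6n}\ge0\quad\text{for all }i.
$$

On failure, $\min_i\bar U_i\le V(1-\gamma/9)$. We always have $\min_i\bar U_i\le V$. The average surrogate regret is therefore at least $(V\gamma/9)\Pr(\text{failure})$.

**Step 2: success identifies most signs.** Call pair $r$ *decided* if

$$
\bar\lambda_{2r-1}+\bar\lambda_{2r}<\frac{2+5\gamma/3}n.
$$

This property depends only on the transcript. An undecided pair has $\zeta_{2r-1}+\zeta_{2r}\ge2\gamma/n$, while $\sum_i\zeta_i=\gamma/6$. On success, at most $n/12\le k/4$ pairs are therefore undecided.

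On success, the agent with the larger target in a pair has share at least $(1+5\gamma/6)/n$. If the pair is decided, this is more than half of the pair's total share. Hence $\hat\sigma_r:=\operatorname{sign}(\bar\lambda_{2r-1}-\bar\lambda_{2r})$ equals $\sigma_r$ for every decided pair.

**Step 3: the evidence on each pair is weak.** Represent the values of each agent by one i.i.d. stream. Let $\Lambda_r$ be the log-likelihood ratio of $\sigma_r=1$ against $\sigma_r=-1$ at time $T$. For each of the two agents in pair $r$, take the largest absolute log-likelihood ratio over prefixes of her stream of length at most $3mT/n$. Let $\Lambda_r^*$ be the sum of these two maxima. If pair $r$ is decided, then $|\Lambda_r|\le\Lambda_r^*$.

An observed $1$ changes the log-likelihood ratio by at most $3\gamma$, and an observed $0$ changes it by at most $6a\gamma$. Each increment thus has second moment at most $Ca\gamma^2$. Its mean is, up to sign, a Bernoulli divergence, which is also at most $Ca\gamma^2$. Since $amT/n=V$, Doob's inequality gives

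$$
\mathbb E\Lambda^*_r\le C\big(V\gamma^2+\sqrt{V\gamma^2}\big).
$$

Choose $\gamma^2=c_1\ln(2k)/V$ with $c_1$ a small universal constant. Then $\mathbb E\Lambda_r^*\le\ln(2k)/32$. Also $\gamma\le1/2$, because $\ln(2k)\le\ln n\le mK=4V$. By two applications of Markov's inequality, with probability at least $7/8$ at most $k/4$ pairs have $\Lambda^*_r>\ln(2k)$.

**Step 4: conclusion.** Let $\mathcal J$ be the set of decided pairs with $|\Lambda_r|\le\ln(2k)$. This set depends only on the transcript.

The likelihood of the transcript factors over pairs, so the signs are independent under the posterior. For $r\in\mathcal J$, either value of $\sigma_r$ has posterior probability at most $(1+1/(2k))^{-1}$. Success and the event of Step 3 together force $|\mathcal J|\ge k/2$ and $\hat\sigma_r=\sigma_r$ for all $r\in\mathcal J$. Hence

$$
\Pr(\text{success})\le\frac18+\Big(1+\frac1{2k}\Big)^{-k/2}\le\frac18+\sqrt{\frac23}<\frac{19}{20}.
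$$

The average surrogate regret is at least $V\gamma/180\ge c\sqrt{mK\ln n}$. ∎

### Proof of Corollary 2.2

Put $\ell=\ln(3mT)$, $z=4\ell$ and $H=100m\ell^2$. The hypothesis on $V$ gives $H\le C\sqrt{mV}$ and $n\le T$. We may therefore assume $V>4H$.

Begin with a pilot that consists only of planning rounds with $b=0$. It uses the index $u(0)=1$ and $u(N)=\min\{1,2(S_N+z)/N\}$, and it adds the uncapped value of the program to $Q$. It stops at the first time $T_1$ at which $Q\ge H$.

Define $A_i$ and $F_i$ for the pilot as in the proof of Lemma A.3. By (A.1), outside an event of probability at most $3nme^{-z}\le1/V$, we have

$$
\mu_{ij}\le u_{ij}(N)\le4\mu_{ij}+5z/N\quad(N\ge1),\qquad F_i\ge Q/2-z
$$

for all agents, items and times. The exceptional event adds at most $1$ to either regret.

Each pilot round adds between $P$ and $m$ to $Q$. Hence $PT_1\le2H$ and $T_1\le T/2$. Summing the upper bound on the index gives $F_i\le4A_i+21m\ell^2$. Therefore $A_i(T_1)\ge H/16$ for every $i$, and Remark 1.1 gives $PT_1\ge H/16$.

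Now run the policy of Section 3 afresh for $T'=T-T_1$ rounds, with

$$
K=\min\Big\{\frac{T'}n,\ \frac{2HT'}{mT_1}\Big\}.
$$

Then $V/2\le PT'\le mK\le32V$. In particular, $K\ge\ell^4$, so (2.1) holds with horizon $T'$, and the instance lies in the corresponding class $\mathcal H_K$. Adding the pilot's cost $PT_1\le2H$ to the bounds of Theorem 2.1 completes the proof. ∎
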